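# Balanced Signs and Square-Root Acceleration of the (I+S) Preconditioned Gauss-Seidel Method for Symmetric Elliptic Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show how to choose the parameters of the bidiagonal preconditioner $I+S$ so that the Gauss-Seidel method halves the energy norm of the error in $O(\sqrt\kappa+\kappa/n)$ sweeps, where $n$ is the order of the matrix and $\kappa$ is its condition number. The entries of $S$ have a common modulus, and their signs solve a balancing problem. The result holds for symmetric $H$-matrices whose scaled superdiagonal is bounded away from zero, and for a class of positive definite matrices that contains suitably ordered linear finite element matrices of elliptic systems with rough coefficients. For a plane elasticity problem it gives $O(h^{-1})$ sweeps, while point SOR in the same ordering needs order $h^{-2}$. For nearly singular irreducible symmetric $M$-matrices, we find the exact limiting speed-up attainable by parameters that never increase the energy. It is given by a number partitioning problem, and optimizing over these parameters is NP-hard, even approximately.

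**Key–Words:** Gauss-Seidel method, Preconditioner, $H$-matrix, $M$-matrix, Elliptic system, Vector balancing

## 1 Introduction

Consider the linear system

$$Ax=b,\qquad A=I-L-U, \tag{1}$$

where $L$ and $U$ are strictly lower and strictly upper triangular matrices of order $n\ge2$. Let

$$S=\begin{bmatrix}0&s_1&&\\&\ddots&\ddots&\\&&0&s_{n-1}\\&&&0\end{bmatrix}.$$

The Gauss-Seidel method for $(I+S)Ax=(I+S)b$ has the iteration matrix

$$T_s=(I-L-SL)^{-1}(U-S+SU). \tag{2}$$

A sweep costs at most about twice as much as an ordinary sweep. When $a_{i,i+1}\ne0$, it is customary to write $s_i=-\alpha_ia_{i,i+1}$.

In 1991, Gunawardena et al. [1] introduced the case $\alpha_i=1$. In 1997, Kohno et al. [2] added the parameters and reported large gains when they were well tuned. Comparison theorems for this and related preconditioners followed in [3, 4]. For $H$-matrices, Sun [5] found convergence intervals that reach beyond $\alpha_i=1$. Liu [6] enlarged them to intervals $[0,\alpha_i')$ computed from any positive vector $u$ with $\langle A\rangle u>0$, with the aim of understanding how the parameters should be chosen. These theorems do not say which choice is fast. To our knowledge, no published result shows that tuning the parameters improves the order of the iteration count.

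The natural standard of comparison is SOR. Its spectral radius can be made $1-\Omega(\kappa^{-1/2})$ for consistently ordered positive definite matrices (Young [7]) and for symmetric $M$-matrices (Kahan, see [8, Chapter 4]). Peng and Yin [9] obtained such an acceleration for two-block least squares problems under an orthogonality assumption. For general positive definite matrices, the SOR bounds in [10] are linear in $\kappa$.

In this paper we take

$$s_i=-(1-\varepsilon)\sigma_i\sigma_{i+1},\qquad \sigma_i\in\{-1,1\},\quad 0<\varepsilon\le1, \tag{3}$$

and choose the signs so that the partial sums of $\sum\sigma_iu_i$ stay small. We prove the following.

1. For a symmetric $H$-matrix with nonzero superdiagonal, a greedy choice based on Liu's vector $u$ halves the error in $O((\sqrt\kappa+\kappa/n)/w)$ sweeps. Here $w$ is the least modulus of a scaled superdiagonal entry (Corollary 6).
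2. For an irreducible symmetric $M$-matrix approaching singularity, with Perron vector $u$, the best speed-up over $|s_i|\le1$ tends to $\|u\|^2/\min_\sigma(\sum\sigma_iu_i)^2$ (Theorem 10). In this range, negative parameters can be indispensable (Example 12), and optimization is NP-hard (Theorem 13).
3. Our main result is that $O(\sqrt\kappa+\kappa/n)$ sweeps suffice for all matrices that are elliptic in the sense of Definition 14, with a constant depending only on the two constants of that definition (Theorem 17). No sign pattern, diagonal dominance or consistent ordering is required. The class contains matrices on which point SOR, and even line SOR, in the same ordering need order $\kappa$ sweeps for all relaxation factors in $(0,2)$ (Examples 18 and 19).

Section 2 contains the basic estimates. Sections 3, 4 and 5 treat $H$-matrices, $M$-matrices and elliptic matrices, respectively.

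## 2 Preliminaries

Unless stated otherwise, $A$ is real symmetric positive definite with unit diagonal. Thus $U=L^T$, $|a_{i,j}|<1$ for $i\ne j$, and $1/\kappa\le\lambda_{\min}(A)\le1$, where $\kappa$ is the spectral condition number. We write $\|\cdot\|$ for the Euclidean and spectral norms, $|\cdot|$ for the Euclidean norm on $\mathbb C^d$, and $\|x\|_A^2=x^*Ax$. The matrix $J$ has ones on the superdiagonal and zeros elsewhere.

The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{i,i}|$ and off-diagonal entries $-|a_{i,j}|$. We call $A$ an $H$-matrix if $\langle A\rangle$ is a nonsingular $M$-matrix.

**Definition 1** *For an iteration matrix $T$, let $\tau(T)$ be the least $k$ such that $\|T^k\|_A\le1/2$, and let $\tau(T)=\infty$ if there is none. A real parameter vector $s$ is called stable if $|s_i|\le1$ for all $i$.*

Let $M$ be real and nonsingular, $T=I-M^{-1}A$ and $Q=M+M^T-A$. For $x\in\mathbb C^n$ we abbreviate

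$$a=x^*Ax,\qquad q=x^*Qx,\qquad \eta=\operatorname{Im}x^*Mx.$$

Then $x^*Mx=(a+q)/2+\mathrm i\eta$. If $aq>0$, it follows that

$$\frac{|x^*Mx|^2}{aq}=\frac14\Big(\frac aq+\frac qa+2\Big)+\frac{\eta^2}{aq}. \tag{4}$$

If $x=(I-T)e$, then $Ae=Mx$. Expanding $\|e-x\|_A^2$ gives the classical identity behind the Ostrowski-Reich theorem [8],

$$\|e\|_A^2-\|Te\|_A^2=x^*Qx. \tag{5}$$

Kohno and Niki [11] observed that (2) has the form of an SOR matrix with $\omega I$ replaced by $I+S$. The next lemma combines this observation with (5).

**Lemma 2** *The matrix $T_s$ is defined for every stable $s$. Whenever it is defined, $T_s=I-M^{-1}A$ with $M=(I+S)^{-1}-L$, and*

$$Q_{i,j}=\prod_{l=i}^{j-1}(-s_l)\quad(i\le j),\qquad x^*Qx=\|p\|^2-\|Sp\|^2,\quad p=(I+S)^{-1}x. \tag{6}$$

*Moreover, $\|T_s\|_A\le1$ if and only if $s$ is stable.*

**Proof:** The matrix $I-L-SL=(I+S)M$ is lower triangular. Its diagonal entries are $1+s_ia_{i+1,i}$ and a final $1$, and these are positive for stable $s$. The formula for $T_s$ follows from (2). Since $Q=(I+S)^{-1}+(I+S)^{-T}-I$, we obtain the entries in (6) and the identity $(I+S)^TQ(I+S)=I-S^TS$. The last assertion follows from (5), because $I-T_s$ is nonsingular. □

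The Parseval step in the next proof is a discrete version of a Gearhart-Prüss argument for contraction semigroups; compare Wei [12].

**Lemma 3** *Let $T=I-M^{-1}A$, with $M$ real and $\|T\|_A\le1$.*

*(a) For every nonzero $x\in\mathbb C^n$, $\tau(T)\ge|x^*Mx|/(2a)$.*

*(b) If $|x^*Mx|^2\le Raq$ for all $x\in\mathbb C^n$, then*

$$\rho(T)^2\le1-1/R,\qquad \tau(T)\le96R. \tag{7}$$

**Proof:** (a) If $\tau(T)$ is finite, then $A^{-1}M=(I-T)^{-1}=\sum_kT^k$ has $A$-norm at most $2\tau(T)$.

(b) If $Tx=\lambda x$ with $x\ne0$, then $a=(1-\lambda)x^*Mx$. By (5),

$$1-|\lambda|^2=|1-\lambda|\frac{q}{|x^*Mx|}=\frac{aq}{|x^*Mx|^2}. \tag{8}$$

This proves the first bound.

Since $q\le2|x^*Mx|$, the hypothesis gives $|x^*Mx|\le2Ra$. An operator norm is at most twice the numerical radius, so $\|(I-T)^{-1}\|_A\le4R$.

Let $|\lambda|=1$ and $\|e\|_A=1$. Put $t=\|(\lambda I-T)e\|_A$ and

$$x=(I-T)e=(1-\lambda)e+(\lambda I-T)e.$$

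If $|1-\lambda|\le2t$, then $1\le4R\|x\|_A\le12Rt$. Otherwise the $A$-distance from $e$ to the span of $x$ is less than $1/2$, so that

$$|x^*Mx|^2=|x^*Ae|^2\ge\tfrac34a.$$

By (5), $q=1-\|Te\|_A^2\le2t$, and hence $3/4\le2Rt$. In both cases $t\ge1/(12R)$. Therefore $\|(\lambda I-T)^{-1}\|_A\le12R$ on the unit circle.

Put $r=1+1/(12R)$. The resolvent identity gives

$$\|(\lambda I-T)^{-1}e\|_A\le2\|(r\lambda I-T)^{-1}e\|_A.$$

Square this and integrate over $|\lambda|=1$. By Parseval's identity,

$$\sum_{k\ge0}\|T^ke\|_A^2\le4\sum_{k\ge0}r^{-2k-2}\|T^ke\|_A^2\le\frac4{r^2-1}\le24R.$$

The terms on the left are nonincreasing, so $\|T^k\|_A^2\le24R/(k+1)$. Take $k=\lfloor96R\rfloor$. □

For a sequence $f_1,\dots,f_n\in\mathbb C^d$, put

$$\|f\|^2=\sum_i|f_i|^2,\qquad \|\nabla f\|^2=\sum_{i<n}|f_{i+1}-f_i|^2.$$

Telescoping $|f_1|^2-|f_j|^2$ and averaging over $j$ gives

$$|f_1|^2\le\|f\|^2/n+2\|f\|\,\|\nabla f\|. \tag{9}$$

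**Lemma 4** *Let $u_1,\dots,u_n\in\mathbb R^d$, let $s$ be given by (3), and suppose that*

$$g_i=\sum_{j=i}^n\sigma_ju_j \tag{10}$$

*satisfies $|g_i|\le G$ for all $i$. Let $x_i=u_i^Tf_i$ with $f_i\in\mathbb C^d$, and put $E=\|\nabla f\|+\varepsilon\|f\|$. Then*

*(a) $\|x\|^2\le2q/\varepsilon$;*

*(b) $q\le9G^2E^2/\varepsilon+2|g_1|^2\|f\|^2/n$;*

*(c) $\big|x^*(I+S)^{-1}x-\sum_i\sigma_if_i^*u_ig_i^Tf_i\big|^2\le6G^2E^2q/\varepsilon$.*

**Proof:** Put $\theta=1-\varepsilon$, $W=I-\theta J$ and $\Sigma=\operatorname{diag}(\sigma_i)$, so that $I+S=\Sigma W\Sigma$. Let $\xi=\Sigma x$ and $y=W^{-1}\xi$. The form $[y,z]=y^*z-\theta^2(Jy)^*Jz$ is an inner product, and every vector $z$ satisfies

$$\varepsilon\|z\|^2\le(1-\theta^2)\|z\|^2\le[z,z]\le|z_1|^2+2\varepsilon\|z\|^2. \tag{11}$$

By (6), $q=[y,y]$. Hence

$$\|x\|^2\le(1+\theta)^2\|y\|^2\le(1+\theta)q/\varepsilon,$$

which gives (a).

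Define $v_i=g_i^Tf_i$, $z=y-v$ and $r=Wz$. With $g_{n+1}=0$ we have $\xi_i=(g_i-g_{i+1})^Tf_i$. Therefore

$$r_i=g_{i+1}^T(\theta f_{i+1}-f_i)\quad(i<n),\qquad r_n=0.$$

It follows that $\|r\|\le GE$, $\|z\|\le GE/\varepsilon$, and

$$[z,z]=\|z\|^2-\|z-r\|^2\le2G^2E^2/\varepsilon.$$

By (11), $[v,v]\le|g_1|^2|f_1|^2+2G^2E^2/\varepsilon$. Now (b) follows from $q\le2[v,v]+2[z,z]$, from (9), and from $4\varepsilon\|f\|\|\nabla f\|\le E^2$.

Finally, $x^*(I+S)^{-1}x=\xi^*v+\xi^*z$, and $\xi^*v$ is the sum in (c). Since $\theta Jy=y-\xi$ and $\theta Jz=z-r$, we have $\xi^*z=[y,z]-\theta(Jy)^*r$. The Cauchy-Schwarz inequality and (11) give

$$|\xi^*z|\le(\sqrt2+1)GE\sqrt{q/\varepsilon},$$

which proves (c). □

## 3 Convergence theorem for H-matrices

**Theorem 5** *Let $A$ be a real symmetric $H$-matrix with unit diagonal and $a_{i,i+1}\ne0$ for all $i<n$. Let $u>0$ satisfy $\langle A\rangle u\ge0$ and $\max_iu_i=1$. Put*

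$$w=\min_i|a_{i,i+1}|u_iu_{i+1},\qquad \nu=\lambda_{\min}(DAD),\quad D=\operatorname{diag}(u_i).$$

*Let $G\ge1$, and let the signs $\sigma_i$ satisfy $|g_i|\le G$ in (10). For $0<\varepsilon\le\min\{1,\sqrt{\nu/w}\}$, choose*

$$\alpha_i=-\frac{(1-\varepsilon)\sigma_i\sigma_{i+1}}{|a_{i,i+1}|}. \tag{12}$$

*Then $T_s$, with $s_i=-\alpha_ia_{i,i+1}$, satisfies (7) with*

$$R=\frac{61G^2}{w\varepsilon}+\frac{g_1^2}{2n\nu}.$$

**Proof:** For fixed $\alpha$, conjugating $A$ by a diagonal matrix of signs conjugates the iteration matrix in the same way, and preserves $\rho$, $\tau$, $w$ and $\nu$. We may therefore assume that $a_{i,i+1}<0$. Then (12) is (3).

Let $x\ne0$ and $f_i=x_i/u_i$. The identity

$$a=\sum_{i<j}|a_{i,j}|u_iu_j\,|f_i+\operatorname{sgn}(a_{i,j})f_j|^2+\sum_iu_i(\langle A\rangle u)_i|f_i|^2$$

gives $\|\nabla f\|^2\le a/w$. Also $\|f\|^2\le a/\nu$, so $E^2\le4a/w$.

The matrix $\langle A\rangle$ is positive definite, so $2|x^*Lx|\le\|x\|^2$. Moreover, $2\operatorname{Re}x^*Lx=\|x\|^2-a$. As in Kahan's analysis of SOR [8], these two facts give

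$$a\le2\|x\|^2,\qquad(\operatorname{Im}x^*Lx)^2\le\tfrac12a\|x\|^2.$$

Put $X=G^2/(w\varepsilon)$, so that $X\ge1/\varepsilon\ge1$. We apply Lemma 4 with $d=1$. Parts (a) and (b) give

$$\frac aq\le4X,\qquad\frac qa\le36X+\frac{2g_1^2}{n\nu}.$$

The sum in part (c) is real. Hence

$$\eta^2\le2\big(\operatorname{Im}x^*(I+S)^{-1}x\big)^2+2(\operatorname{Im}x^*Lx)^2\le48Xaq+a\|x\|^2\le50Xaq.$$

Substitute these bounds in (4) and apply Lemma 3. □

**Corollary 6** *Let $A$, $u$ and $w$ be as in Theorem 5. Starting from $g_{n+1}=0$, for $i=n,\dots,1$ set*

$$\sigma_i=\begin{cases}-1,&g_{i+1}>0,\\ \phantom{-}1,&g_{i+1}\le0,\end{cases}\qquad g_i=g_{i+1}+\sigma_iu_i.$$

*Then the parameters (12) with $\varepsilon=\kappa^{-1/2}$ give (7) with*

$$R=\frac1w\Big(61\sqrt\kappa+\frac{\kappa}{2n}\Big).$$

**Proof:** By induction, $|g_i|\le1$. From $\langle A\rangle u\ge0$ we get $u_i^2\ge w$ for every $i$, so $\nu\ge w\lambda_{\min}(A)\ge w/\kappa$. Thus Theorem 5 applies with $G=1$ and any positive $\varepsilon\le\sqrt{\lambda_{\min}(A)}$. □

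**Remark 7** Suppose that $A$ is the symmetric diagonal scaling of a diagonally dominant symmetric $H$-matrix $K$ with positive diagonal. Then we may take

$$u_i=\Big(\frac{k_{i,i}}{\max_jk_{j,j}}\Big)^{1/2},\qquad w=\frac{\min_i|k_{i,i+1}|}{\max_jk_{j,j}}.$$

For example, take a five-point Dirichlet diffusion problem on a square with arbitrary coefficients in $[1,\Lambda]$. Use the *snake ordering*, in which successive grid lines are traversed in opposite directions. Then $w\ge1/(4\Lambda)$, and $\tau(T_s)=O(h^{-1})$ for fixed $\Lambda$.

**Example 8** The order $\sqrt\kappa$ cannot be improved by any real parameters, stable or not. Let $A=\operatorname{tridiag}(-\frac12,1,-\frac12)$ and $n=4m-1$, and take the initial error $e_i=\min\{i,4m-i\}$. Then $\|e\|_A^2=2m$, and the residual vanishes for $i<2m$.

If the residual vanishes for $i\le j$, a sweep leaves the components $i\le j-1$ unchanged, and the new residual vanishes for $i\le j-2$. After $k\le m/2$ sweeps, the $m$th component of the error is therefore still $m$. Its squared energy norm is then at least

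$$\frac{m^2}2\Big(\frac1m+\frac1{3m}\Big)=\frac{2m}3.$$

Hence $\tau(T_s)>(n+1)/8>\sqrt\kappa/6$.

Symmetry cannot simply be dropped either. For the $M$-matrix $I-J$, whose condition number is at most $2n$, the same argument shows that the first component of the error $(1,\dots,1)^T$ survives $\lfloor(n-1)/2\rfloor$ sweeps unchanged.

## 4 Convergence results for M-matrices

We now show that, for nearly singular matrices, the balancing problem determines the best rate exactly. Every irreducible nonsingular symmetric $M$-matrix with unit diagonal can be written as

$$A_\mu=I-(1-\mu)B,\qquad0<\mu<1, \tag{13}$$

where $B\ge0$ is symmetric and irreducible, has zero diagonal, and satisfies $Bu=u$ for some $u>0$. Then $A_\mu u=\mu u$ and $1/\mu\le\kappa\le2/\mu$. The matrix $Q$ in (6) depends only on $s$. Put

$$c(s)=u^TQu,\qquad \Delta=\min_{\sigma\in\{-1,1\}^n}\Big|\sum_i\sigma_iu_i\Big|.$$

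**Lemma 9** *The minimum of $c(s)$ over all stable $s$ is $\Delta^2$.*

**Proof:** By (6), $c$ is affine in each $s_i$ separately, so its minimum on the cube is attained at a vertex. The vertices are the points $s_i=-\sigma_i\sigma_{i+1}$, and at such a point $Q=\sigma\sigma^T$. □

**Theorem 10** *Let $A=A_\mu$ with $B$ fixed, and let $T_0$ be the ordinary Gauss-Seidel matrix.*

*(a) For every $\mu$ and every stable $s$,*

$$\tau(T_s)\ge\frac{c(s)}{4\mu\|u\|^2},\qquad c(s)\,(1-\rho(T_s))\le2n\mu\|u\|^2.$$

*(b) For fixed $s\in(-1,1)^{n-1}$, $\;1-\rho(T_s)\sim2\mu\|u\|^2/c(s)$ as $\mu\to0$.*

*(c) With the right side read as $\infty$ when $\Delta=0$,*

$$\lim_{\mu\to0}\ \max_{s\ \mathrm{stable}}\ \frac{1-\rho(T_s)}{1-\rho(T_0)}=\frac{\|u\|^2}{\Delta^2}.$$

**Proof:** (a) The first bound is Lemma 3(a) with $x=u$. Since $Q$ is positive semidefinite, the eigenvalues $\lambda_j$ of $T_s$ satisfy

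$$\sum_j\frac1{1-\lambda_j}=\operatorname{tr}(A^{-1}M)=\tfrac12\operatorname{tr}(I+A^{-1}Q)\ge\frac{c(s)}{2\mu\|u\|^2}.$$

The second bound follows, because $1-\rho(T_s)\le|1-\lambda_j|$ for every $j$.

(b) As $\mu\to0$, we have $\mu A_\mu^{-1}\to uu^T/\|u\|^2$. The matrix $M$ converges uniformly in stable $s$, and $u^TMu\to c(s)/2$. Thus $\mu A_\mu^{-1}M$ converges uniformly to a matrix of rank at most one with trace $c(s)/(2\|u\|^2)$. With a suitable numbering of the eigenvalues,

$$\frac\mu{1-\lambda_1}\to\frac{c(s)}{2\|u\|^2},\qquad\frac\mu{1-\lambda_j}\to0\quad(j\ge2), \tag{14}$$

uniformly in stable $s$.

Fix $s$ in the open cube. Then $Q$ is positive definite, so $c(s)>0$. Nonreal eigenvalues occur in conjugate pairs, so $\lambda_1$ is real for small $\mu$. By (8), $1-|\lambda_j|^2\ge c_0|1-\lambda_j|$, with $c_0>0$ independent of $\mu$. Hence $(1-|\lambda_j|)/\mu\to\infty$ for $j\ge2$. So $\rho(T_s)=\lambda_1$ for small $\mu$, and (b) follows from (14).

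(c) Since $c(0)=\|u\|^2$, we have $1-\rho(T_0)\sim2\mu$. Part (b), Lemma 9 and the continuity of $c$ show that the lower limit is at least $\|u\|^2/\Delta^2$. If $\Delta>0$, the reverse bound for the upper limit follows from $1-\rho(T_s)\le|1-\lambda_1|$ and the uniformity in (14). □

**Remark 11** (i) The term $\kappa/n$ in Corollary 6 is necessary for stable parameters. Let $B$ be half the adjacency matrix of a cycle of odd length $n$. Then $u=(1,\dots,1)^T$ and $\Delta=1$, so $\tau(T_s)\ge\kappa/(8n)$.

(ii) Let $n\ge3$ and $b_{i,i+1}>0$ for all $i<n$. Given $v>0$ with $r=A_\mu v>0$, the endpoints in [6] are

$$\alpha_i'=1+\frac{r_i+|a_{i,i+1}|r_{i+1}}{|a_{i,i+1}|\sum_j|a_{i+1,j}|v_j}.$$

Normalize $\|v\|=1$. From $u^Tr=\mu u^Tv$ we get $r=O(\mu)$. Hence $v\to u/\|u\|$ and $\alpha_i'=1+O(\mu)$. Since $b_{i,i+1}<1$, the corresponding vectors $s$ stay in a compact subset of the open cube. By Theorem 10(a), all parameters in those intervals give $1-\rho(T_s)=O(\mu)$ for fixed $B$, which is the order of the ordinary method.

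**Example 12** Let $n\ge8$ be a multiple of $4$, and let $\mu\le1/2$. Give weight $1$ to the edges of the cycle $1,2,\dots,n,1$, and weight $8$ to those of the cycle $2,4,\dots,n,2$. Let $B$ be the weighted adjacency matrix, scaled symmetrically by the degrees $2,18,2,18,\dots$. Then $u=(1,3,1,3,\dots)^T$ and $b_{i,i+1}=1/6$.

At a vertex of $[0,1]^{n-1}$, the zero entries of $s$ cut $u$ into segments, and $c(s)$ is the sum of the squared alternating sums of these segments. A segment of length $2k$ has alternating sum of modulus $2k$. For length $2k+1$ the modulus is $|2k-1|$ or $2k+3$. In each case the square is at least one third of the length. Therefore $c(s)\ge n/3=\|u\|^2/15$ on $[0,1]^{n-1}$, and

$$\tau(T_s)\ge\frac1{60\mu}\qquad\text{for every stable choice with all }\alpha_i\ge0.$$

On the other hand, apply Theorem 5 to $u/3$ with the periodic signs $+,+,-,-$. Then $g_1=0$, $G=4/3$ and $w\ge1/36$. The choice $\varepsilon=\sqrt\mu$ gives

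$$\alpha_i=\frac{6(-1)^i}{1+\sqrt\mu},\qquad\tau(T_s)=O(\mu^{-1/2}),$$

uniformly in $n$.

**Theorem 13** *For a rational nonsingular symmetric $M$-matrix $A$ with unit diagonal and no zero entries, given in binary, let*

$$\Gamma=\max_{s\ \mathrm{stable}}(1-\rho(T_s)).$$

*It is NP-hard to approximate $\Gamma$ within a factor $2^n$. It is also NP-hard to find a rational stable $s$ with $1-\rho(T_s)\ge2^{-n}\Gamma$.*

**Proof:** Given positive integers $k_1,\dots,k_m$ with $m\ge2$, it is NP-complete to decide whether $\sum\pm k_i=0$ for some choice of signs [13]. Put $n=2m$, $K=10\sum k_i$, and

$$u=(K+k_1,\dots,K+k_m,K,\dots,K)^T.$$

Then $\Delta=0$ if such signs exist, and $\Delta\ge1$ otherwise. Define $b_{i,i}=0$ and

$$b_{i,j}=\frac{u_i^2+u_j^2-\|u\|^2/(n-1)}{(n-2)u_iu_j}\qquad(i\ne j).$$

Direct summation gives $Bu=u$. The vector $\hat u=u/\max_iu_i$ satisfies $0.82\le\hat u_i^2\le1$, so

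$$b_{i,j}\hat u_i\hat u_j\ge\frac{1.64-4/3}{n-2}\ge\frac{0.3}n.$$

Take $A=A_\mu$ with $\mu=(2000\,n^44^n\|u\|^2)^{-2}$, and put $\delta=2n\mu\|u\|^2$. These data have polynomial length.

If $\Delta\ge1$, then $c(s)\ge1$ for all stable $s$, and Theorem 10(a) gives $\Gamma\le\delta$.

If $\Delta=0$, apply Theorem 5 to $\hat u$ with $g_1=0$, $G=n$, $w\ge1/(7n)$ and $\varepsilon=\sqrt\mu$. This gives

$$\Gamma\ge\frac1{2R}\ge\frac{\sqrt\mu}{854n^3}>4^n\delta.$$

An approximation within a factor $2^n$ separates the two cases. In the second case, every stable $s$ with $1-\rho(T_s)\ge2^{-n}\Gamma$ has $c(s)<1$, by Theorem 10(a). So computing $c(s)$ for such an $s$ also separates them. □

## 5 Other matrices

Outside the class of $H$-matrices, the slowly converging errors need not resemble a single vector $u$. In plane elasticity, for example, they locally resemble combinations of two translations. We therefore replace the numbers $u_i$ by vectors. A similar use of near-null vectors is familiar from smoothed aggregation [14].

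**Definition 14** *Let $d$ and $\beta$ be positive integers. A real symmetric positive definite matrix $A$ with unit diagonal is called $(d,\beta)$-elliptic if there are $u_1,\dots,u_n\in\mathbb R^d$ with $|u_i|\le1$ such that:*

*(a) $\sum_j|a_{i,j}|\le\beta$ for every $i$.*

*(b) $\sum_{i=k+1}^{k+\beta}(u_i^Te)^2\ge|e|^2/\beta$ for all $e\in\mathbb R^d$ and $0\le k\le n-\beta$.*

*(c) Every $x\in\mathbb R^n$ can be written as $x_i=u_i^Tf_i$, with $f_i\in\mathbb R^d$, so that*

$$\|f\|^2\le\beta\|x\|^2,\qquad\|\nabla f\|^2+\sum_{j<i}|a_{i,j}|\,|f_i-f_j|^2\le\beta\,x^TAx.$$

Property (c) extends to complex vectors by treating real and imaginary parts separately.

**Remark 15** Consider a symmetric form $\int_\Omega\nabla\chi:C\,\nabla\varphi$ that is coercive on $H_0^1(\Omega)^d$, where the coefficient tensor $C$ is bounded and measurable. Discretize it by linear elements on shape-regular quasi-uniform meshes. Number the unknowns node by node, with the components in a fixed order, so that consecutive nodes are at most three edges apart. Such a numbering exists whenever the interior nodes form a connected graph, since the cube of a connected graph has a Hamiltonian path [15].

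Normalize the stiffness matrix $K$ by $\max_ik_{i,i}=1$, and let $A$ be its symmetric diagonal scaling. Let $u_i$ be $\sqrt{k_{i,i}}$ times the coordinate vector of the component represented by unknown $i$. Let $f_i$ be the whole nodal value at the node of that unknown.

The numbers $k_{i,i}$ are bounded below, and the vertex degrees are bounded. The form of $K$ is equivalent to the sum of squared differences over the mesh edges. Hence (a)–(c) hold with $\beta$ independent of $h$.

For $d>1$, the sum in Lemma 4(c) is no longer real. Its imaginary part measures the signed area swept out by the path $g_i$. We shall use this area to cancel the imaginary part of $x^*Lx$. For $p,r\in\mathbb R^d$, write $p\wedge r=pr^T-rp^T$, and define

$$\ell_i=-\sum_{j<i}a_{i,j}u_j,\qquad Z_i=\sum_{j=i}^nu_j\wedge(\sigma_jg_j-\ell_j). \tag{15}$$

Keeping $g_i$ alone bounded is a classical balancing problem [16]. We must keep $Z_i$ bounded as well. To do so we borrow from nonholonomic control the device of producing area by closed loops [17].

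**Lemma 16** *If $A$ is $(d,\beta)$-elliptic, there are signs such that*

$$|g_i|\le G,\qquad\|Z_i\|\le G\qquad(1\le i\le n), \tag{16}$$

*where $G\ge1$ depends only on $d$ and $\beta$. For fixed $d$ and $\beta$, the signs can be computed from the $u_i$ and $\ell_i$ in $O(n)$ arithmetic operations.*

**Proof:** We use only $|u_i|\le1$, $|\ell_i|\le\beta$ and property (b). In this proof we reverse the numbering. Then $g_0=0$, $Z_0=0$, and

$$g_i=g_{i-1}+\sigma_iu_i,\qquad Z_i=Z_{i-1}+g_i\wedge g_{i-1}-u_i\wedge\ell_i.$$

*Step 1: following a slow path.* Put $v=1/(2\beta^2)$. Let $\gamma_0=0,\gamma_1,\dots$ be any path in $\mathbb R^d$ with $|\gamma_i-\gamma_{i-1}|\le v$. Put $e_i=g_i-\gamma_i$, and choose $\sigma_i$ so that $\sigma_iu_i^Te_{i-1}\le0$. Then $|e_i-e_{i-1}|\le2$ and

$$|e_i|^2\le|e_{i-1}|^2-2|u_i^Te_{i-1}|+2v|e_{i-1}|+4.$$

During the $\beta$ steps after step $k$, the error stays within $2\beta$ of $e_k$. Property (b) and $|u_i|\le1$ give $\sum_{i=k+1}^{k+\beta}|u_i^Te_k|\ge|e_k|/\beta$. Summing, we obtain

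$$|e_{k+\beta}|^2\le|e_k|^2-|e_k|/\beta+10\beta^2.$$

Thus $|e_{k+\beta}|\le|e_k|$ whenever $|e_k|\ge10\beta^3$. By induction, $|e_k|\le10\beta^3+2\beta$ at all multiples of $\beta$. Hence $|e_i|\le C_0:=14\beta^3$ for all $i$. This remains true if the path is chosen adaptively.

*Step 2: loops of prescribed area.* Put

$$C_1=4C_0+2C_0^2+2\beta,\qquad m=\lceil C_1d^2/v^2\rceil,\qquad l=2md^2.$$

Let $Y$ be any skew-symmetric matrix with $\|Y\|\le C_1l$. Note that $C_1l\le2v^2m^2$.

For each coordinate plane $j<k$, traverse a rectangle with a corner at the origin and side lengths $vm$ and $|Y_{j,k}|/(2vm)$. Use $m$ equal steps on each side, so that every step has length at most $v$. This rectangle contributes $\pm|Y_{j,k}|\,\mathbf e_j\wedge\mathbf e_k$ to $\sum\gamma_i\wedge\gamma_{i-1}$, where $\mathbf e_j$ is the $j$th coordinate vector. The orientation determines the sign.

Concatenate the rectangles, and rest at the origin for the remaining steps. With suitable orientations we obtain a loop of $l$ steps such that $\sum\gamma_i\wedge\gamma_{i-1}=Y$.

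*Step 3: feedback.* Suppose that this loop is used in steps $t+1,\dots,t+l$. We have

$$\begin{aligned}g_i\wedge g_{i-1}={}&\gamma_i\wedge\gamma_{i-1}+(e_i+e_{i-1})\wedge(\gamma_{i-1}-\gamma_i)+e_i\wedge e_{i-1}\\&+(e_i\wedge\gamma_i-e_{i-1}\wedge\gamma_{i-1}).\end{aligned}$$

The last term telescopes to zero over the loop. Since $\|p\wedge r\|\le2|p||r|$, it follows that

$$\|Z_{t+l}-Z_t-Y\|\le C_1l.$$

At $t=0,l,2l,\dots$ choose $Y=-Z_t$. By induction, $\|Z_t\|\le C_1l$ at all these times, so the choice is always permitted. The last loop is cut off at step $n$.

At every step $|g_i|\le C_0+l$. Since $g_i\wedge g_{i-1}=\sigma_iu_i\wedge g_i$, one step changes $Z_i$ by at most $2(C_0+l+\beta)$. Hence (16) holds with $G=C_1l+2l(C_0+l+\beta)$. The work per step is bounded in terms of $d$ and $\beta$. □

**Theorem 17** *Let $A$ be $(d,\beta)$-elliptic, and let the signs satisfy (16) with $G\ge1$. For $1/n\le\varepsilon\le1$, the parameters (3) give (7) with*

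$$R=90\beta^2G^2(\varepsilon^{-1}+\varepsilon\kappa).$$

*In particular, the signs of Lemma 16 and $\varepsilon=\max\{\kappa^{-1/2},1/n\}$ give stable parameters with*

$$\tau(T_s)\le C\Big(\sqrt\kappa+\frac\kappa n\Big),\qquad\rho(T_s)\le1-\frac1{C(\sqrt\kappa+\kappa/n)},$$

*where $C$ depends only on $d$ and $\beta$.*

**Proof:** Let $x\ne0$, choose $f$ by Definition 14(c), and put $X=\varepsilon^{-1}+\varepsilon\kappa$. Since $\|x\|^2\le\kappa a$, Definition 14 and Lemma 4(a) give

$$E^2\le2\beta\varepsilon Xa,\qquad\|f\|^2\le2\beta q/\varepsilon,\qquad\|x\|^2\le2Xq. \tag{17}$$

We also have $a\le\beta\|x\|^2$ and $\|f\|^2/n\le E^2/\varepsilon$. By Lemma 4(b),

$$a/q\le2\beta X,\qquad q/a\le22\beta G^2X. \tag{18}$$

It remains to estimate $\eta$. By Lemma 4(c) and (17),

$$\Big|x^*(I+S)^{-1}x-\sum_i\sigma_if_i^*u_ig_i^Tf_i\Big|\le\sqrt{12\beta}\,G\sqrt{Xaq}. \tag{19}$$

By the Cauchy-Schwarz inequality and Definition 14,

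$$\Big|x^*Lx-\sum_if_i^*u_i\ell_i^Tf_i\Big|\le\sum_{j<i}|a_{i,j}||x_i||f_j-f_i|\le\beta\|x\|\sqrt a\le\sqrt2\,\beta\sqrt{Xaq}. \tag{20}$$

For real $p,r$ we have $f_i^*(p\wedge r)f_i=2\mathrm i\operatorname{Im}(f_i^*pr^Tf_i)$. Put $Z_{n+1}=0$. By (15), the difference of the two approximating sums in (19) and (20) has imaginary part

$$\eta_0=\frac1{2\mathrm i}\sum_if_i^*(Z_i-Z_{i+1})f_i.$$

Summation by parts gives

$$2\mathrm i\,\eta_0=f_1^*Z_1f_1+\sum_{i\ge2}\big(f_i^*Z_if_i-f_{i-1}^*Z_if_{i-1}\big).$$

By (16), (9) and (17),

$$|\eta_0|\le\frac G2\big(|f_1|^2+2\|f\|\|\nabla f\|\big)\le2G\|f\|E\le4\beta G\sqrt{Xaq}.$$

Adding the errors (19) and (20), we obtain $\eta^2\le81\beta^2G^2Xaq$. Together with (18), this bounds the right side of (4) by $90\beta^2G^2X$, and Lemma 3 applies. For the stated choice of $\varepsilon$, we have $X\le2\sqrt\kappa+\kappa/n$. □

In the setting of Remark 15, $\kappa=O(h^{-2})$ and $n$ is at least of order $h^{-1}$. So $\tau(T_s)=O(h^{-1})$.

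We next compare this with SOR. For point or block SOR, $M$ is a real symmetric block diagonal matrix minus the strictly block lower triangular part $L_b$ of $-A$. If all relaxation factors lie in $(0,2)$, then $Q$ is positive definite. The factors may differ from block to block. Lemma 3(a) gives

$$\tau(T_{\rm SOR})\ge\frac{|\operatorname{Im}x^*L_bx|}{2x^*Ax}, \tag{21}$$

and this bound does not depend on the factors.

Both examples below use an $m\times m$ grid of interior nodes in the snake ordering, with $h=1/(m+1)$. We put $\psi_{j,k}=\sin(\pi jh)\sin(\pi kh)$, so that $\|\psi\|^2=1/(4h^2)$. All superdiagonal entries are nonzero in both examples, so the preconditioner is exactly of the form considered in [2, 6].

**Example 18** Consider plane elasticity on the clamped unit square, with both Lamé constants equal to $1$. The form is

$$\int\nabla\varphi:\nabla\chi+2\operatorname{div}\varphi\,\operatorname{div}\chi.$$

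Use linear elements, with each grid square cut by its diagonal of slope $1$, and number the two unknowns of each node consecutively. After division by $8$, the diagonal blocks are

$$\begin{bmatrix}1&-1/4\\-1/4&1\end{bmatrix}.$$

All other $2\times2$ blocks are symmetric, because $\int\partial_1\phi\,\partial_2\phi'=\int\partial_2\phi\,\partial_1\phi'$ for $\phi,\phi'\in H_0^1$. For horizontal and vertical neighbours their off-diagonal entries are $1/8$.

Take $x_{j,k}=\psi_{j,k}(1,\mathrm i)^T$. The blocks joining different nodes contribute real numbers to $x^*Lx$. Thus $|\operatorname{Im}x^*Lx|=\|\psi\|^2/4$, while $x^*Ax=O(1)$. By (21) and Theorem 17,

$$\tau(T_{\rm SOR})=\Omega(h^{-2})\quad\text{for point SOR},\qquad\tau(T_s)=O(h^{-1}).$$

Here the signs can be written down directly. Let $m$ be even. The vectors $u_i$ alternate between $\mathbf e_1$ and $\mathbf e_2$. Give each successive group of four unknowns the signs $(1,t,-1,-t)$, where $t=\pm1$. The group contributes $0$ to (10) and $2(t+\frac14)\,\mathbf e_1\wedge\mathbf e_2$ to (15). Let $t$ run periodically through

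$$-1,\ 1,\ -1,\ -1,\ 1,\ -1,\ 1,\ -1.$$

The mean of this sequence is $-1/4$, so (16) holds with an absolute constant.

**Example 19** Extend scalar grid functions by zero, and define $A$ by

$$\begin{aligned}8x^TAx=\sum_{j,k\in\mathbb Z}\big[&(x_{j,k}-x_{j+1,k}+x_{j+2,k})^2+(x_{j,k}-x_{j,k+1}+x_{j,k+2})^2\\&+(x_{j+1,k}-x_{j,k+1})^2\big].\end{aligned}$$

The grid lines are those with $k$ constant. Put $p_l=(\cos\frac{l\pi}3,\sin\frac{l\pi}3)^T$ and $u_{j,k}=p_{j+k}$. Consecutive vectors in the snake ordering make an angle of $\pi/3$, so Definition 14(b) holds. Define $f_{j,k}$ by

$$p_{j+k}^Tf_{j,k}=x_{j,k},\qquad p_{j+k+1}^Tf_{j,k}=x_{j+1,k}.$$

Since $p_l-p_{l+1}+p_{l+2}=0$, the first family of squares controls $f_{j+1,k}-f_{j,k}$. The third family controls $f_{j,k+1}-f_{j+1,k}$. These two steps generate the lattice, so $A$ is $(2,\beta)$-elliptic with an absolute $\beta$. The discrete Poincaré inequality for $f$ along the lines gives $\kappa=O(h^{-2})$. By Theorem 17, $\tau(T_s)=O(h^{-1})$.

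Now take $x_{j,k}=\psi_{j,k}e^{\mathrm i\pi(j+k)/3}$. Each expression in parentheses in the definition of $A$ is $O(h)$, so $x^*Ax=O(1)$. The couplings between different lines contribute

$$-\tfrac18\big(2\sin\tfrac\pi3-\sin\tfrac{2\pi}3\big)\|\psi\|^2+O(h^{-1})=-\tfrac{\sqrt3}{16}\|\psi\|^2+O(h^{-1})$$

to $\operatorname{Im}x^*Lx$. The couplings within line $k$ contribute $\pm\frac{\sqrt3}{16}\sum_j\psi_{j,k}^2+O(1)$. These signs alternate with $k$, so the total is $O(h^{-1})$. By (21), both point SOR and line SOR need $\Omega(h^{-2})$ sweeps.

## 6 Conclusions

For the symmetric matrices considered here, the common modulus of the entries of $S$ plays the role of the SOR relaxation factor. Their signs provide a freedom that SOR lacks: they can balance the slowly converging components and cancel the skew part of the splitting on them. This gives square-root acceleration, apart from the term $\kappa/n$, for symmetric $H$-matrices with a strong superdiagonal and for elliptic matrices. Given the vectors $u_i$, suitable signs are found in time linear in the number of nonzero entries, although the best stable parameters are NP-hard to find in general.

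The results concern one-step stationary relaxation, and we claim no advantage over conjugate gradients or multigrid. The constants, especially that of Lemma 16, have not been optimized. The lower bounds and the hardness result of Section 4 apply to stable parameters. What can be gained with $|s_i|>1$, beyond the restriction in Example 8, remains open.
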